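# Real-Time Bidding without Click Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated bidding in second-price ad auctions with a $d$-dimensional context, a horizon $T$, and a budget $B$, when the advertiser is never told which impressions were clicked. Its only information about clicks is an occasional report of their total. We show that $\tilde O(d)$ such totals over the whole campaign suffice for regret $\tilde O(d\sqrt T)$, the guarantee that Flajolet and Jaillet obtained by observing every click. With fewer than order $d/\ln T$ totals, regret is linear. If a report arrives every $k$ auctions, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{dT\min(k,d)}+dk\})$. Our main algorithm is computationally efficient and needs no regularity of the price distribution. It splits the audience with a random hyperplane, overbids on one side, and underbids on the other. We prove that underbidding cannot be avoided.

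## 1 Introduction

Tracking technologies such as browser cookies serve an advertiser twice. Before an auction, they describe the person who will see the ad. After the auction, they connect a click or a purchase to the impression that produced it. The second service, called attribution, is often unavailable. Sales may take place offline, or a platform may release only campaign totals for privacy reasons. The advertiser then knows exactly what it bought and what it paid, but learns only how well its purchases did collectively. It must still place a separate bid on each impression. We ask how many totals are needed to learn these bids, and how much the loss of attribution costs.

### 1.1 Problem statement and contributions

We use the model of Flajolet and Jaillet [12] and change only the feedback. The triples $(x_t,v_t,p_t)$ are independent copies of $(X,V,P)$, whose law $\nu$ is unknown. The context $x_t\in\mathbb R^d$ satisfies $\|x_t\|_\infty\le1$, the utility $v_t$ lies in $[0,1]$, and the market price $p_t$ lies in $(0,1]$. The advertiser sees $x_t$ and bids $b_t\in[0,1]$. Writing $a_t=\mathbb 1_{b_t\ge p_t}$, it collects $a_tv_t$ and pays $c_t=a_tp_t$.

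**Assumption 1.** *Given $X$, the variables $V$ and $P$ are independent, and $\mathbb E[V\mid X]=X^\top\theta_*$ for some $\theta_*$ with $\|\theta_*\|_\infty\le1$.*

When $B$ is finite, the total reward is $\sum_{t<\tau^*}a_tv_t$, where $\tau^*$ is the first round at which total spending exceeds $B$, or $T+1$ if there is none. When $B=\infty$, it is $\sum_{t\le T}a_t(v_t-p_t)$. Let $\mathrm{ER}_{\mathrm{OPT}}$ be the largest expected total reward of a non-anticipating algorithm that knows $\nu$. The regret is the expected shortfall from $\mathrm{ER}_{\mathrm{OPT}}$. We denote it by $R_{B,T}$, or by $R_T$ when $B=\infty$.

The advertiser observes $a_t$ and $c_t$, but not $v_t$. A *report* at the end of round $t$ reveals the single number $\sum_{\tau\le t}a_\tau v_\tau$. We consider two protocols.

- **On demand.** The advertiser chooses adaptively when to request reports. On every instance, it may request at most $m$ in expectation.
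- **Calendar.** A report arrives every $k$ rounds. The case $k=1$ is the model of [12].

**Contributions** We determine the minimax regret of both protocols up to logarithmic factors. On demand, it is $\tilde\Theta(\min\{d\sqrt T,\,T\sqrt{d/m}\})$ once $m$ exceeds order $d\ln^2T$, and it is linear when $m$ is below order $d/\ln T$. On a calendar, for $T\ge d^2$, there are three regimes.

| Auctions per report | Minimax regret, up to logarithms |
|---|---|
| $1\le k\le d$ | $\sqrt{kdT}$ |
| $d\le k\le\sqrt T$ | $d\sqrt T$ |
| $\sqrt T\le k\le T$ | $\min(dk,T)$ |

In particular, losing attribution costs a factor of only $\sqrt d$, even if the whole campaign is summarized by $\tilde O(d)$ well-timed totals. Flajolet and Jaillet conjectured that their linear dependence on $d$ is optimal. The table shows that this is not so for $k=1$, but that it becomes true when reports pool at least $d$ auctions. They also identified overbidding as the key to exploration. With $m$ reports, we show that an algorithm that does not underbid has regret $\tilde\Omega(T/\sqrt m)$, already for $d=2$.

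### 1.2 Literature review

Bidding with unknown values in second-price auctions was studied in [21] and [4] without contexts, and in [12] with contexts and a budget. Wen et al. [22] obtain the rate $\tilde\Theta(\sqrt{dT})$ in a related contextual model. All of these works observe individual outcomes. Heymann and Sakhi [16] study second-price auctions with one aggregate outcome per episode, where values depend on the time since the last win. They have no budget, and their number of reports grows in proportion to the horizon.

Aggregate rewards also arise in learning from label proportions [7] and in reinforcement learning [11, 8]. For linear Markov decision processes, Cassel et al. [8] prove regret $\tilde O(\sqrt{d^5H^7K})$ over $K$ episodes of length $H$. Such bounds grow polynomially with the number of rounds per report, whereas our main bound does not depend on it. We borrow from [11, 8] the idea of holding one Gaussian vector fixed between reports.

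The closest technique is the reduction of Hanna et al. [15] from stochastic contextual bandits to linear bandits. If $B=\infty$ and the law of $(X,P)$ is known, it identifies each bidding rule with an arm, and phased elimination then needs only a total for each rule tried. For an unknown law, the reduction estimates the arms from observed action sets. Here that would require the prices of lost auctions. Our algorithm handles censored prices and a budget, and it never optimizes over the induced set of arms. The batched algorithms in [15] update rarely but still receive every individual reward.

Several of our tools are known. Random hyperplanes and the arcsine identity are used as in [14]. The matrix $\mathbb E[xx^\top/\|x\|]$ appears in Lewis weights [10] and in private contextual bandits [9]. Measuring curvature through Gaussian perturbations is central to [18], and perturbations with inverse-square tails appear in [17]. The usual analysis of randomized exploration gives $d^{3/2}\sqrt T$ [5]; see [3, 23] for ways to remove the extra $\sqrt d$ with per-round rewards. Our second algorithm uses inverse-gap weighting [2, 13], and its case $k=1$ is a routine adaptation of [13, 20]. Pacing follows Balseiro and Gur [6]. The main lower bound combines Assouad's method with the tension between regret and information exploited in [19].

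**Organization** Section 2 treats an unlimited budget and Section 3 a limited one. Section 4 gives the lower bounds. Proofs are in the Appendix.

**Notations** We write $\ell=\ln(3T)$, $\|x\|_M=\sqrt{x^\top Mx}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $\operatorname{sgn}(0)=1$ and $0/0=0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and tildes hide powers of $\ell$. Let $[w]$ be the projection of $w\in\mathbb R$ onto $[0,1]$, and define
$$\mathrm{bid}(w,\lambda)=\min(1,[w]/\lambda)\ \text{ for }\lambda>0,\qquad \mathrm{bid}(w,0)=1.$$
This bid wins at price $p$ exactly when $\lambda p\le[w]$.

## 2 Unlimited budget

**Benchmark analysis** Given a multiplier $\lambda_t\ge0$ chosen before round $t$, define the *loss*
$$L_t=(x_t^\top\theta_*-\lambda_tp_t)_+-a_t\,(x_t^\top\theta_*-\lambda_tp_t).\tag{1}$$
It lies in $[0,1]$ whenever $b_t$ is zero or has the form $\mathrm{bid}(w,\lambda_t)$. When $B=\infty$, the optimal bid is $x_t^\top\theta_*$ [12, Lemma 1], so $R_T=\mathbb E\sum_tL_t$ with $\lambda_t=1$. To prepare for Section 3, we allow the multipliers to be arbitrary functions of past observations.

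**Specification of the algorithm** Suppose that two equally frequent audiences have values $1/2\pm\Delta$ and price $1/2$. An optimistic advertiser buys both, so its expected total is the same whichever audience is better. To learn, it must change the composition of its purchases between reports. We do this by raising bids on one side of a random hyperplane, lowering them on the other, and then exchanging the sides.

If $T<d^2\ell$, always bidding zero has regret at most $d\sqrt{T\ell}$, so assume $T\ge d^2\ell$. Let $\alpha=4\sqrt{d\ell}$, and let $\bar s$ be the smallest power of two larger than $\alpha$. The set of *scales* $\mathcal S=\{1,2,4,\dots,\bar s\}$ has size $O(\ell)$. For $s\in\mathcal S$, put
$$\rho_s=\frac{s^{-2}}{\sum_{s'\in\mathcal S}s'^{-2}},\qquad N_s=\Big\lceil\frac{T}{ds^2}\Big\rceil.$$
Then $3/4\le s^2\rho_s\le1$ and $s^2N_s\le65\,T/d$.

The algorithm runs in phases $q=1,\dots,Q$, each with an estimate $\hat\theta_q$ and a matrix $M_q$. Within phase $q$, write $\tilde x=M_q^{-1/2}x$ and, for $\epsilon\in\{-1,1\}$,
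$$b_q(x;s,\epsilon,\lambda)=\mathrm{bid}\big(x^\top\hat\theta_q+\epsilon s\|\tilde x\|,\lambda\big)\cdot\mathbb 1_{\|\tilde x\|\le1}.$$
A phase consists of a *pilot*, which determines its length without using clicks, and a *replay*, which collects the totals. Let $n_0=\lceil\sqrt T\rceil$. There are $n=\lfloor(T-n_0)/3\rfloor$ pilot rounds overall, indexed by $i$.

---

**Algorithm 1: Bidding with random hyperplanes**

*Warm-up.* Set $M=I_d$. For $n_0$ rounds, bid zero and add $x_tx_t^\top$ to $M$ whenever $\|x_t\|_{M^{-1}}>1$. Let $M_1=M$ and $\hat\theta_1=0$.

*Phase $q$*, repeated while pilot rounds remain:

1. *Pilot.* Set $n_{q,s}=0$ and $\hat A_{q,s}=0$ for all $s$. In pilot round $i$, draw $s_i\sim\rho$ and a uniform sign $\epsilon_i$, and bid $b_q(x;s_i,\epsilon_i,\lambda_i)$. Increment $n_{q,s_i}$. If the bid wins, add $2\epsilon_i\tilde x\tilde x^\top/\|\tilde x\|$ to $\hat A_{q,s_i}$. Stop when $i=n$, or when some $s$ has $n_{q,s}=N_s$ or $\|\hat A_{q,s}\|_F\ge5\sqrt{N_s}$. Request a report.

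2. *Replay.* Draw $g\sim\mathcal N(0,I_d)$. For each $s\in\mathcal S$ and $\epsilon\in\{-1,1\}$, run a block of auctions followed by a report. The block has one new auction for each pilot round $i$ of this phase with $s_i=s$. In that auction, bid $b_q(x;s,\epsilon\operatorname{sgn}(g^\top\tilde x),\lambda_i)$.

3. *Update.* Let $(z_{q,s},y_{q,s})$ be the sum of $a_t\cdot(x_t,v_t)$ over block $(s,1)$ minus the same sum over block $(s,-1)$. Set
$$M_{q+1}=M_q+\sum_s\frac{z_{q,s}z_{q,s}^\top}{N_s},\qquad \hat\theta_{q+1}=M_{q+1}^{-1}\Big(M_q\hat\theta_q+\sum_s\frac{y_{q,s}z_{q,s}}{N_s}\Big).$$

Bid zero in the at most two rounds that remain.

---

Each round takes $O(d^2)$ operations, and each update takes $O(d^3+d^2\ell)$. The two replays of a pilot round assign opposite signs to every context, which gives the following identity.

> **Replay identity.** Conditionally on the pilot and on $g$, the two replays of pilot round $i$ have total expected utility, cost, and loss equal to twice those of round $i$ given its past and $s_i$.

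The hyperplane therefore changes what the reports reveal without changing expected earnings or spending.

**Regret analysis** Let $\delta_q=\theta_*-\hat\theta_q$ and $\tilde\delta_q=M_q^{1/2}\delta_q$. Let $I_{q,s}(x,p;\lambda)\in\{0,1\}$ indicate that $b_q(x;s,1,\lambda)$ wins at price $p$ while $b_q(x;s,-1,\lambda)$ loses. We first charge the loss to the auctions in which the sign matters.

**Lemma 1.** *Suppose that $\|\tilde\delta_q\|\le\alpha$, $\|\tilde x\|\le1$, and $x^\top\theta_*\in[0,1]$. The loss of a pilot bid at $(x,p)$, averaged over its scale and sign, is at most*
$$3\sum_s\rho_s\,s\Big(\|\tilde x\|+\frac{(x^\top\delta_q)^2}{\|\tilde x\|}\Big)I_{q,s}(x,p;\lambda).$$

Next we record three properties of least squares.

**Lemma 2.** *(a) We have $\ln\det M_q\le d\ell$ for all $q\le Q+1$. (b) With probability at least $1-1/T$, $\|\tilde\delta_q\|\le\alpha$ for all $q$. (c) For each $s$,*
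$$\mathbb E\sum_q\Gamma_{q,s}\le4d\ell,\qquad\text{where }\ \Gamma_{q,s}=\frac{(z_{q,s}^\top\delta_q)^2}{N_s+\|\tilde z_{q,s}\|^2}.$$

The two lemmas are connected by the matrix that $\hat A_{q,s}$ estimates:
$$A_{q,s}=\sum_{i\text{ in phase }q:\ s_i=s}\mathbb E_\nu\Big[\frac{\tilde X\tilde X^\top}{\|\tilde X\|}I_{q,s}(X,P;\lambda_i)\Big],\qquad F_{q,s}=\|A_{q,s}\|_F.$$
Here $\mathbb E_\nu$ integrates only over a fresh pair $(X,P)$. The main step shows that a single difference of totals controls the estimation error on all of these auctions at once.

**Lemma 3.** *Let $\mathbb E_q$ and $\mathbb P_q$ condition on everything up to the end of the pilot of phase $q$.*

*(a) $\tilde\delta_q^\top A_{q,s}\tilde\delta_q\le3\|\tilde\delta_q\|\sqrt{\big(N_s+F_{q,s}^2\ln(ed)\big)\,\mathbb E_q\Gamma_{q,s}}$.*

*(b) If $F_{q,s}\ge4\sqrt{N_s}$, then $\mathbb P_q[\|\tilde z_{q,s}\|^2\ge N_s]\ge1/50$.*

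By part (b), a pilot that correctly detects a large $F_{q,s}$ is followed, with constant probability, by a doubling of the determinant. This limits the number of phases.

**Lemma 4.** *We have $\mathbb E[Q]=O(d\ell)$ and, for each $s$, $\mathbb E\sum_qF_{q,s}^2=O(d\ell N_s)$.*

**Theorem 1.** *For any choice of multipliers, Algorithm 1 requests $O(d\ell^2)$ reports in expectation, and its pilot rounds have total expected loss $O(d\sqrt T\ell^3)$. With $B=\infty$ and all multipliers equal to one, $R_T=O(d\sqrt T\ell^3)$.*

**Alternative algorithm for frequent reports** When a report covers fewer than $d$ auctions, independent perturbations do better. **Algorithm 2** works in periods of $k$ rounds, starting from $M_1=I_d$ and $\hat\theta_1=0$. In period $j$, it uses a single multiplier $\lambda_j$ and bids
$$b_t=\mathrm{bid}\big([x_t^\top\hat\theta_j]+\zeta_t/\gamma,\ \lambda_j\big),\qquad\gamma=\sqrt{T/(kd\ell)}.$$
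The $\zeta_t$ are independent and symmetric, with $\mathbb P[\zeta_t\ge u]=1/(2+u)$ for $u\ge0$. The update is that of Algorithm 1, with the single pair $(z_j,y_j)=\sum_{t\text{ in period }j}a_t\cdot(x_t,v_t)$ and with $k$ in place of $N_s$. In a final incomplete period, the algorithm bids zero.

**Theorem 2.** *For any choice of multipliers, Algorithm 2 has total expected loss $O(\sqrt{kdT\ell})$. With $B=\infty$ and all multipliers equal to one, $R_T=O(\sqrt{kdT\ell})$.*

## 3 Limited budget

Assume without loss of generality that $B\le T$, and let $\beta=B/T$. Of the four conditions imposed for this setting in [12], we keep only the reserve price.

**Assumption 2.** *The advertiser knows a number $r>0$ with $P\ge r$ almost surely.*

**Benchmark analysis** Weak duality bounds the benchmark at every multiplier.

**Lemma 5.** *For all $\lambda\ge0$, $\mathrm{ER}_{\mathrm{OPT}}\le T\big(\lambda\beta+\mathbb E(X^\top\theta_*-\lambda P)_+\big)$.*

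**Specification of the algorithm** A controller that reacted to spending during a replay would make the multipliers depend on $g$ and invalidate Lemma 3. In Algorithm 1 we therefore control only the pilot rounds, and the replay identity keeps the other rounds on budget. In Algorithm 2 we control all complete periods.

Divide the controlled rounds into groups of $k$, taking $k=1$ for Algorithm 1. Start from $\lambda=0$ and, after each group, set
$$\lambda\leftarrow\Big(\lambda+\eta\sum_{t\text{ in the group}}(c_t-\beta)\Big)_+,\qquad\eta=\frac1{r\sqrt{kT}}.\tag{2}$$
For the analysis, we let the algorithms continue past $\tau^*$ and subtract what they collect from then on.

**Regret analysis** The controller satisfies two deterministic inequalities.

**Lemma 6.** *Summing over controlled rounds, $\sum_t(c_t-\beta)\le2\sqrt{kT}$ and $\sum_t\lambda_t(c_t-\beta)\ge-\sqrt{kT}/(2r)$.*

**Theorem 3.** *Under Assumptions 1 and 2, for every budget, Algorithm 1 with the multipliers (2) requests $O(d\ell^2)$ reports in expectation and has*
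$$R_{B,T}=O\big(d\sqrt T\ell^3+\sqrt T/r\big).$$
*Algorithm 2 with the multipliers (2) has $R_{B,T}=O(\sqrt{kdT\ell}+\sqrt{kT}/r)$.*

For comparison, the bound in [12] uses every click and is $\tilde O(d\sqrt T\cdot\bar L\,\mathbb E[1/X^\top\theta_*]/r^2)$, where $\bar L$ bounds the price density.

## 4 Lower bounds

**Hard instances** Let $d\ge2$. In the construction and its proofs we take $d$ even; otherwise we discard one coordinate. The context is uniform on the standard basis, whose vectors we label $(i,+)$ and $(i,-)$ for $i\le d/2$. Fix $0<\Delta\le h\le1/4$. For $\omega\in\{-1,1\}^{d/2}$, the utility at $(i,\pm)$ is Bernoulli with mean $1/2\pm\omega_i\Delta$. The price is independent of $(X,V)$ and has the triangular density $h^{-1}(1-|p-1/2|/h)_+$. Only $\omega$ is hidden from the advertiser.

**Information in a report** A total says little about $\omega_i$ unless the purchases of $(i,+)$ and $(i,-)$ are unbalanced.

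**Lemma 7.** *Let $Y$ be a sum of $N$ independent Bernoulli variables with means in $[1/4,3/4]$. Choose $D$ of them with a common mean $1/2+\Delta$ or $1/2-\Delta$, and let $Y'$ be the sum after replacing these by fair coins. Then $\mathrm{KL}(Y\|Y')\le8\Delta^2D^2/N$.*

Reports divide the horizon into periods. Let $W_j$ be the number of wins in period $j$. Let $D_{j,i}$ be the number of wins on $(i,+)$ minus the number on $(i,-)$ in that period. Let $w_{t,c}$ be the probability of winning round $t$, given the past, the algorithm's random seed, and $x_t=c$. For $1\le m\le T$, put $\bar m=m\ln(eT/m)$, so that $\bar m\le T$. The next lemma separates imbalance due to chance from imbalance due to the bids.

**Lemma 8.** *With at most $m$ reports in expectation,*
$$\mathbb E\sum_j\frac{\|D_j\|^2}{W_j}\le4\bar m+\frac{32}{d}\,\mathbb E\sum_t\chi_t,\qquad\chi_t=\frac1d\sum_c\Big(w_{t,c}-\frac12\Big)^2.$$
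*For an algorithm that wins every auction, the left side is at most $2\bar m$.*

**Regret analysis** Deliberate imbalance is costly, which gives the main lower bound. The next three theorems concern $B=\infty$.

**Theorem 4.** *For every $h\le1/4$ there is a $\Delta$ such that every algorithm using at most $m$ reports in expectation has, on some hard instance,*
$$R_T=\Omega\big(\min\{d\sqrt T,\ dT/(h\bar m),\ hT\}\big).$$

Taking $h=\min(1/4,\sqrt{d/\bar m})$ gives
$$R_T=\Omega\big(\min\{T,\ d\sqrt T,\ T\sqrt{d/\bar m}\}\big).\tag{3}$$
Taking $h=1/4$ shows that, for $T\ge d^2$ and $m\le\sqrt T/\ell$, regret $\Omega(d\sqrt T)$ is unavoidable even for one fixed, known price density bounded by $4$.

**Theorem 5.** *An algorithm that receives at most $d/(24\ell)$ reports in expectation before round $t_0\le T$ has $R_T\ge t_0/128$ on some hard instance with $\Delta=h=1/4$.*

The same tools rule out algorithms that explore only by overbidding.

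**Theorem 6.** *Let $T\ge4$. Suppose that, on every instance, an algorithm uses at most $m$ reports in expectation and satisfies $\mathbb P[b_t\ge x_t^\top\theta_*\text{ for all }t]\ge9/10$. Then its worst-case regret is at least $T/(256\sqrt{\bar m})$.*

Theorems 4 and 5 carry over to a limited budget.

**Lemma 9.** *Multiply the prices in the hard instances by a suitable factor in $[1,6/5]$, depending only on $(\Delta,h)$. Then Theorems 4 and 5 hold for $B=T/4$ and $r=1/4$, with their bounds reduced by $\sqrt T+2$.*

For $h=1/4$, these instances satisfy all the assumptions of [12] with absolute constants.

**Corollary 1.** *Suppose that $B=\infty$ and $d\ge2$, or that $B=T/4$, $r=1/4$, and $d,T$ exceed an absolute constant. There is an absolute constant $C$ such that the minimax regret is:*

*(a) $\tilde\Theta(\min\{d\sqrt T,T\sqrt{d/m}\})$ on demand, for $Cd\ell^2\le m\le T$;*

*(b) $\Theta(T)$ on demand, for $m\le d/(24\ell)$;*

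*(c) $\tilde\Theta(\min\{T,\sqrt{dT\min(k,d)}+dk\})$ on a calendar, for $1\le k\le T$.*

## 5 Concluding remark

Our bounds are tight only up to logarithms, and they leave open the transition between $d/\ln T$ and $d\ln^2T$ reports. Algorithm 1 also relies on seeing which individual auctions it wins and what each costs. We do not know whether $\tilde O(d)$ reports still suffice when this billing information is aggregated as well.

# Appendix

## A Proof of Lemma 1

The loss is zero if $\lambda=0$, $\lambda p>1$, or $x=0$. Otherwise put $\sigma=\|\tilde x\|$, $u=x^\top\hat\theta_q-\lambda p$, and $e=x^\top\delta_q$, so that $|e|\le\alpha\sigma$. The bid wins exactly when $u+\epsilon s\sigma\ge0$, and a wrong decision costs $|u+e|$. Write $I_s=I_{q,s}(x,p;\lambda)$, which is nondecreasing in $s$.

If $I_s=1$, then $|u|\le s\sigma$, so the loss at scale $s$ is at most
$$s\sigma+|e|\le\tfrac32s(\sigma+e^2/\sigma).$$

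If $I_s=0$, then $|u|\ge s\sigma$ and the bid wins exactly when $u\ge0$. All such scales have the same loss. If it is positive, it equals $|e|-|u|\le e^2/(4|u|)$. In that case $|u|<\bar s\sigma$, so there is a smallest scale $s'\ge2$ with $I_{s'}=1$, and $|u|\ge s'\sigma/2$. The common loss is then at most
$$\frac{e^2}{2s'\sigma}\le\frac23\,\rho_{s'}s'\,\frac{e^2}{\sigma}.$$
Adding the two contributions proves the claim. ∎

## B Proof of Lemma 2

(a) Since $\|z_{q,s}\|^2/N_s\le4dn_{q,s}$, we have $\operatorname{tr}M_q\le d(1+n_0+4n)\le3dT$. The arithmetic-geometric mean inequality gives (a).

In particular, the determinant doubles at most $1.5d\ell$ times. Each warm-up addition at least doubles it, and $x_t^\top\theta_*\in[0,1]$ almost surely. Hence
$$\|\tilde\delta_1\|^2\le d+1.5d\ell\le2.5d\ell.\tag{4}$$

(b) Put $u_{q,s}=z_{q,s}/\sqrt{N_s}$ and $\xi_{q,s}=(y_{q,s}-z_{q,s}^\top\theta_*)/\sqrt{N_s}$. The update gives
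$$M_{q+1}\delta_{q+1}=M_q\delta_q-\sum_s\xi_{q,s}u_{q,s}.\tag{5}$$
The bids of a phase do not depend on its utilities. Condition on the past and on all contexts, prices, and randomization of the phase. By Assumption 1 and Hoeffding's lemma, the $\xi_{q,s}$ are then independent, centered, and 1-sub-Gaussian.

We use [1, Theorem 1]. It states that, for predictable vectors $u_j$, conditionally 1-sub-Gaussian $\xi_j$, and $V_j=V_0+\sum_{i\le j}u_iu_i^\top$ with $V_0\succ0$, with probability at least $1-1/T$,
$$\Big\|\sum_{i\le j}\xi_iu_i\Big\|^2_{V_j^{-1}}\le\ln\frac{\det V_j}{\det V_0}+2\ln T\quad\text{for all }j.$$
Apply it conditionally on the warm-up, with $V_0=M_1$. By (a), (4), and (5), $\|\tilde\delta_q\|\le\sqrt{2.5d\ell}+\sqrt{3d\ell}\le\alpha$.

(c) Under the same conditioning, (5) shows that the mean of $\|\tilde\delta_{q+1}\|^2$ is at most
$$\|M_q\delta_q\|^2_{M_{q+1}^{-1}}+\operatorname{tr}\big(M_{q+1}^{-1}(M_{q+1}-M_q)\big).$$
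Since $M_{q+1}\succeq M_q+u_{q,s}u_{q,s}^\top$, the Sherman–Morrison formula bounds the first term by $\|\tilde\delta_q\|^2-\Gamma_{q,s}$. The second term is at most $\ln\det M_{q+1}-\ln\det M_q$. Sum over phases and use (a) and (4). ∎

## C Proof of Lemma 3

Drop the indices $q,s$, including on $\mathbb E_q$ and $\mathbb P_q$. Define the finite measure
$$\mu(\cdot)=\sum_i\mathbb E_\nu\big[I(X,P;\lambda_i)\,\mathbb 1_{\tilde X\in\,\cdot}\big],$$
summing over the pilot rounds of this phase and scale. Then $A=\int yy^\top/\|y\|\,d\mu(y)$, and
$$H(g):=\mathbb E[\tilde z\mid g]=\int\operatorname{sgn}(g^\top y)\,y\,d\mu(y).$$
Since $\mathbb E[\operatorname{sgn}(g^\top y)g]=\sqrt{2/\pi}\,y/\|y\|$, we obtain
$$\mathbb E[\tilde zg^\top]=\sqrt{2/\pi}\,A.\tag{6}$$

If $c$ is the cosine of the angle between $y$ and $y'$, then $\mathbb E[\operatorname{sgn}(g^\top y)\operatorname{sgn}(g^\top y')]=\frac2\pi\arcsin c$. As $\frac2\pi c\arcsin c\le c^2$,
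$$\mathbb E\|H\|^2\le\iint\frac{(y^\top y')^2}{\|y\|\|y'\|}\,d\mu(y)\,d\mu(y')=F^2.\tag{7}$$
Moreover, $\|H\|\le\operatorname{tr}A\le\sqrt d\,F$. Given $g$, the vector $\tilde z$ is a sum of at most $2N$ independent vectors of norm at most one, so
$$\mathbb E[\|\tilde z\|^2\mid g]\le\|H\|^2+2N.\tag{8}$$

(a) Assume $\tilde\delta\ne0$ and let $G=g^\top\tilde\delta/\|\tilde\delta\|$, a standard normal variable. From $\mathbb P[G^2>u]\le e^{-u/2}$ we get $\mathbb E(G^2-2\ln d)_+\le2/d$. Therefore
$$\mathbb E[G^2\|H\|^2]\le2F^2\ln d+dF^2\cdot\frac2d=2F^2\ln(ed).$$
By (6), Cauchy–Schwarz, and (8),
$$\sqrt{2/\pi}\ \tilde\delta^\top A\tilde\delta=\|\tilde\delta\|\,\mathbb E[G\,z^\top\delta]\le\|\tilde\delta\|\sqrt{\mathbb E[G^2(N+\|\tilde z\|^2)]\ \mathbb E\Gamma}\le\|\tilde\delta\|\sqrt{(3N+2F^2\ln(ed))\,\mathbb E\Gamma}.$$
This implies (a).

(b) We have $\mathbb E\|Ag\|\le F$ and $\mathbb E\|Ag\|^4\le3F^4$. If $F\ge4\sqrt N$, then (7) and (8) give $\mathbb E\|\tilde z\|^2\le9F^2/8$. Let $f=\mathbb P[\|\tilde z\|\ge F/4]$. By (6) and Hölder's inequality,
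$$\sqrt{2/\pi}\,F^2=\mathbb E[(Ag)^\top\tilde z]\le F^2/4+3^{1/4}\sqrt{9/8}\,F^2f^{1/4}.$$
Thus $f\ge1/50$. Since $F/4\ge\sqrt N$, the claim follows. ∎

## D Proof of Lemma 4

The sign $\epsilon_i$ is uniform. Hence, given the past and $s_i=s$, the increment of $\hat A_{q,s}$ has mean equal to the corresponding term of $A_{q,s}$. Its Frobenius norm is at most $2$. Also,
$$\mathbb E\sum_qn_{q,s}=n\rho_s\le dN_s/3.\tag{9}$$
Orthogonality of martingale increments therefore gives
$$\mathbb E\sum_q\|\hat A_{q,s}-A_{q,s}\|_F^2\le4dN_s/3.\tag{10}$$

In every phase except possibly the last, some scale satisfies one of the following:

1. $n_{q,s}=N_s$;
2. $\|\hat A_{q,s}-A_{q,s}\|_F^2\ge N_s$;
3. $F_{q,s}\ge4\sqrt{N_s}$.

By (9) and (10), the expected number of phases of the first two kinds is at most $5d|\mathcal S|/3$. Whether a phase is of the third kind is determined before its replay. By Lemma 3(b), such a phase doubles the determinant with conditional probability at least $1/50$. There are therefore at most $75d\ell$ such phases in expectation, which proves the first claim.

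The stopping rule gives $\|\hat A_{q,s}\|_F\le5\sqrt{N_s}+2\le7\sqrt{N_s}$. With (10), this yields $\mathbb E\sum_qF_{q,s}^2\le98N_s\mathbb E[Q]+8dN_s/3$. ∎

## E Proof of Theorem 1

Each phase requests $2|\mathcal S|+1$ reports, so Lemma 4 gives the report count.

Consider first the pilot rounds to which Lemma 1 does not apply. The probability that a fresh context has $\|X\|_{M^{-1}}>1$ decreases as $M$ grows. This event occurs at most $1.5d\ell$ times in the $n_0$ warm-up rounds. Its probability in any later round is therefore at most $1.5d\ell/n_0$, and such rounds contribute $O(d\sqrt T\ell)$. By Lemma 2(b), phases with $\|\tilde\delta_q\|>\alpha$ contribute at most $1$.

The phase, estimate, and multiplier of a pilot round are determined before its scale is drawn. Lemma 1 thus bounds the remaining expected loss by
$$3\sum_ss\ \mathbb E\sum_q\mathbb 1_{\|\tilde\delta_q\|\le\alpha}\big(\operatorname{tr}A_{q,s}+\tilde\delta_q^\top A_{q,s}\tilde\delta_q\big).$$

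Fix $s$ and recall that $s\sqrt{N_s}=O(\sqrt{T/d})$. By Cauchy–Schwarz and Lemma 4,
$$s\,\mathbb E\sum_q\operatorname{tr}A_{q,s}\le s\sqrt d\,\sqrt{\mathbb E[Q]\ \mathbb E\sum\nolimits_qF_{q,s}^2}=O(d\sqrt T\ell).$$
By Lemma 3(a), Cauchy–Schwarz, Lemma 4, and Lemma 2(c),
$$s\,\mathbb E\sum_q\mathbb 1_{\|\tilde\delta_q\|\le\alpha}\,\tilde\delta_q^\top A_{q,s}\tilde\delta_q\le3s\alpha\sqrt{\mathbb E\sum\nolimits_q\big(N_s+F_{q,s}^2\ln(ed)\big)}\ \sqrt{4d\ell}=O(d\sqrt T\ell^2).$$
Summing over the $O(\ell)$ scales bounds the pilot loss.

By the replay identity, the replays have twice this expected loss. At most $n_0+2$ other rounds remain, each with loss at most one. ∎

## F Proof of Theorem 2

Fix a complete period $j$. Condition on its past and on all of its contexts and prices, so that its indicators $a_t$ are independent. Write $e_t=x_t^\top\delta_j$ and $\sigma_t^2=\operatorname{Var}(a_t)$.

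*Step 1: the loss of one round.* We claim that
$$\mathbb E L_t\le2/\gamma+\tfrac12\gamma\,\sigma_t^2\min(1,e_t^2).\tag{11}$$
The loss is zero unless $0<\lambda_jp_t\le1$. In that case put $u=[x_t^\top\hat\theta_j]-\lambda_jp_t$ and $e'=x_t^\top\theta_*-[x_t^\top\hat\theta_j]$, so that $|e'|\le\min(1,|e_t|)$. The outcome differs from $\mathbb 1_{u\ge0}$ with probability $f=1/(2+\gamma|u|)$, and $f\le2\sigma_t^2$.

If $\mathbb 1_{u\ge0}$ is a correct decision, the expected loss is at most
$$f(|u|+|e'|)\le1/\gamma+f(1/\gamma+\gamma e'^2/4).$$
Otherwise it is at most
$$|e'|-|u|\le\gamma fe'^2/4+1/(\gamma f)-|u|=\gamma fe'^2/4+2/\gamma.$$
Both bounds imply (11).

*Step 2: errors do not cancel in the total.* Let $Z=z_j^\top\delta_j=\sum_ta_te_t$. We claim that
$$\sum_t\sigma_t^2\min(1,e_t^2)\le14k\,\mathbb E\min(1,Z^2/k).\tag{12}$$
Let $\phi\sim\mathcal N(0,1/k)$ be independent of everything else, and put $U_t=1-\cos(\phi e_t)$. For fixed $\phi$, the characteristic function of $a_te_t$ has squared modulus $1-2\sigma_t^2U_t$. Thus $\mathbb E[\cos(\phi Z)\mid\phi]\le\exp(-Y)$, where
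$$Y=\sum_t\sigma_t^2\frac{U_t}{1+kU_t}\le\frac14.$$
It follows that
$$\mathbb E\min(1,Z^2/k)\ge\mathbb E\big[1-\exp(-Z^2/(2k))\big]=\mathbb E[1-\cos(\phi Z)]\ge\mathbb E[Y]/2.$$
With $w=\exp(-e_t^2/(2k))$, we have $\mathbb EU_t=1-w\ge\min(1,e_t^2)/(4k)$ and $\mathbb EU_t^2=(3-4w+w^4)/2\le3(1-w)^2$. By Cauchy–Schwarz,
$$\mathbb E\frac{U_t}{1+kU_t}\ge\frac{\mathbb EU_t}{1+3k\,\mathbb EU_t}\ge\frac{\min(1,e_t^2)}{7k}.$$
This proves (12).

*Step 3: summation.* We now remove the conditioning. The proofs of Lemma 2(a) and (c) apply with $M_1=I_d$. They show that $\mathbb E\sum_j(z_j^\top\delta_j)^2/(k+\|\tilde z_j\|^2)\le2d\ell$, and that at most $1.5d\ell$ periods have $\|\tilde z_j\|^2>k$. Hence
$$\mathbb E\sum_j\min\big(1,(z_j^\top\delta_j)^2/k\big)\le6d\ell.$$
By (11) and (12), the total expected loss, including an incomplete period, is at most $2T/\gamma+42\gamma kd\ell+k=O(\sqrt{kdT\ell})$. ∎

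## G Proofs of Lemmas 5 and 6

*Lemma 5.* The variable $a_t\mathbb 1_{t<\tau^*}$ is determined by the past, the randomization, $x_t$, and $p_t$. By Assumption 1, we may therefore replace $v_t$ by $x_t^\top\theta_*$ in the expected reward. Since $\sum_{t<\tau^*}c_t\le B$,
$$\sum_{t<\tau^*}a_tx_t^\top\theta_*\le\lambda B+\sum_{t\le T}(x_t^\top\theta_*-\lambda p_t)_+.$$
Take expectations. ∎

*Lemma 6.* No auction is won when $\lambda>1/r$, so $\lambda$ never exceeds $1/r+\eta k$. By (2), its final value is at least $\eta\sum_t(c_t-\beta)$. This gives the first inequality.

Let $G_j$ be the sum of $c_t-\beta$ over group $j$, so that $|G_j|\le k$. Summing $\lambda_{j+1}^2\le\lambda_j^2+2\eta\lambda_jG_j+\eta^2k^2$ over at most $T/k$ groups gives the second. ∎

## H Proof of Theorem 3

Let $S$ be the total spending over all $T$ rounds when the budget is ignored. The wins after round $\tau^*$ cost at most $(S-B)_+$ in total, and each costs at least $r$. Enforcing the budget therefore removes utility at most
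$$1+(S-B)_+/r.\tag{13}$$
By (1), every controlled round satisfies
$$a_tx_t^\top\theta_*=\lambda_t\beta+(x_t^\top\theta_*-\lambda_tp_t)_+-L_t+\lambda_t(c_t-\beta).$$
The number $n'$ of controlled rounds is deterministic. By Lemmas 5 and 6, their expected utility is at least
$$\frac{n'}T\,\mathrm{ER}_{\mathrm{OPT}}-\mathbb E\sum_{t\text{ controlled}}L_t-\frac{\sqrt{kT}}{2r}.\tag{14}$$
Note also that $\mathrm{ER}_{\mathrm{OPT}}\le T$.

For Algorithm 2, we have $n'>T-k$, and Lemma 6 gives $S-B\le2\sqrt{kT}$. The claim follows from (13), (14), and Theorem 2.

For Algorithm 1, the replay identity shows that the total expected utility is three times that of the pilot rounds. Moreover, $3n\ge T-n_0-2$. By Theorem 1, it remains only to bound (13).

Let $\bar c_i$ be the expected cost of pilot round $i$ given its past and $s_i$. Let $c_i^+$ and $c_i^-$ be the costs of its replays. Then
$$S=3\sum_ic_i+2\sum_i(\bar c_i-c_i)+\sum_i(c_i^++c_i^--2\bar c_i).$$
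The first term is at most $B+6\sqrt T$ by Lemma 6. The second is twice a sum of $n$ martingale differences. By the replay identity, the third is a sum of $2n$ martingale differences, one for each replayed auction. Every difference has variance at most $1/4$. Hence
$$\mathbb E(S-B)_+\le6\sqrt T+\sqrt n+\sqrt{n/2}\le7\sqrt T.\qquad∎$$

## I Proof of Lemma 7

Assume $D\ge1$. First suppose that the other variables are fair coins, and let $u$ be the total number of variables. Encode the outcomes by $\epsilon\in\{-1,1\}^u$. Their likelihood ratio with respect to the uniform law is
$$\sum_{J\subseteq\{1,\dots,D\}}(\pm2\Delta)^{|J|}\prod_{i\in J}\epsilon_i.$$
The likelihood ratio of the sum is the average of this function over coordinate permutations. Monomials are orthonormal, and a symmetrized monomial of degree $j$ has squared norm $1/\binom uj$. Under the uniform law, the averaged ratio therefore has second moment
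$$\sum_j(4\Delta^2)^j\binom Dj^2\Big/\binom uj\le\sum_j\binom Dj\Big(\frac{4\Delta^2D}u\Big)^j\le\exp(4\Delta^2D^2/u).$$
By Jensen's inequality, the divergence is at most $4\Delta^2D^2/u$.

In general, a Bernoulli variable with mean $p\in[1/4,3/4]$ is an equal mixture of a fair coin and a Bernoulli variable with mean $2p-1/2$. For the other $N-D$ variables, reveal which are fair coins and reveal the values of the rest. This can only increase the divergence. It reduces the problem to the first case with $u=D+\mathrm{Bin}(N-D,1/2)$. This variable stochastically dominates $1+\mathrm{Bin}(N-1,1/2)$, so $\mathbb E[1/u]\le2/N$. ∎

## J Proof of Lemma 8

Represent a win on $(i,\pm)$ by the vector $u_t\in\mathbb R^{d/2}$ equal to $\pm$ the $i$-th basis vector. Put $\bar w_t=d^{-1}\sum_cw_{t,c}$. Given the past and a win, $u_t$ has mean $\bar u_t$ with coordinates $(w_{t,(i,+)}-w_{t,(i,-)})/(d\bar w_t)$. Let $S_j$ be the sum of $u_t-\bar u_t$ over the wins of period $j$. By Cauchy–Schwarz,
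$$\sum_j\frac{\|D_j\|^2}{W_j}\le2\sum_j\frac{\|S_j\|^2}{W_j}+2\sum_ta_t\|\bar u_t\|^2.\tag{15}$$

Suppose that the current period has $W$ wins and centered sum $S$. Conditionally on another win, the new ratio has mean at most
$$\frac{\|S\|^2+1}{W+1}\le\frac{\|S\|^2}W+\frac1{W+1}.$$
Ending a period does not change the sum of the ratios. Let $J\le T$ be the number of periods containing a win, so that $\mathbb EJ\le m+1\le2m$. The function $u\ln(eT/u)$ is concave, increasing on $[0,T]$, and zero at zero. Thus, however the reports are timed,
$$\mathbb E\sum_j\frac{\|S_j\|^2}{W_j}\le\mathbb E\sum_{j:W_j\ge1}(1+\ln W_j)\le\mathbb E[J\ln(eT/J)]\le2\bar m.\tag{16}$$

The conditional mean of $a_t\|\bar u_t\|^2$ is $\psi_t/(d\bar w_t)$, where
$$\psi_t=\frac1d\sum_i\big(w_{t,(i,+)}-w_{t,(i,-)}\big)^2\le\min(\bar w_t,2\chi_t).$$
If $\bar w_t\ge1/4$, then $\psi_t/\bar w_t\le8\chi_t$. Otherwise $\chi_t\ge1/16$, and $\psi_t/\bar w_t\le1\le16\chi_t$. Substituting in (15) proves the first claim.

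If every auction is won, then $\bar u_t=0$ and $D_j=S_j$, so (16) proves the second. ∎

## K Proof of Theorem 4

Set $\Delta^2=2^{-10}\min(d/\bar m,\ hd/\sqrt T,\ h^2)$ and draw $\omega$ uniformly. We include the random seed and all prices in the algorithm's history.

The optimal winning probability at $(i,\pm)$ is $w^*_{(i,\pm)}=1/2\pm\omega_i\kappa$, where
$$\kappa=\Delta/h-\Delta^2/(2h^2)\in[\Delta/(2h),\ \Delta/h].$$
Let $G$ be the distribution function of the price. Its density is at most $1/h$. Winning with probability $w$ in place of $w^*$ therefore loses
$$\int_{w^*}^w\big(G^{-1}(u)-G^{-1}(w^*)\big)\,du\ge\frac h2(w-w^*)^2.$$
The average regret is thus at least $h\mathcal E/2$, where
$$\mathcal E=\mathbb E\sum_t\frac1d\sum_c(w_{t,c}-w_c^*)^2.$$
We show that $\mathcal E\ge T\kappa^2/4$. We may assume that $\mathcal E\le T\kappa^2$, and then $\mathbb E\sum_t\chi_t\le4T\kappa^2$.

Let $\mathbb P_\omega$ be the law of the history. Define $\mathbb Q_{i,\omega}$ by running the same algorithm with modified reports: in period $j$, the utilities of the $|D_{j,i}|$ surplus wins in pair $i$ are replaced by fair coins. The remaining wins in this pair are balanced, so $\mathbb Q_{i,\omega}$ does not depend on $\omega_i$.

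Neither the bids within a period nor its ending time depend on its utilities. The chain rule and Lemma 7 therefore give
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q_{i,\omega})\le8\Delta^2\,\mathbb E_\omega\sum_jD_{j,i}^2/W_j.$$
By Lemma 8, the average of these divergences over $i$ and $\omega$ is at most
$$\frac{64\Delta^2\bar m}d+\frac{2048\Delta^2\kappa^2T}{d^2}\le\frac1{16}+\frac1{512}\le\frac18.$$

At round $t$, estimate $\omega_i$ by $\operatorname{sgn}(w_{t,(i,+)}-w_{t,(i,-)})$. Under $\mathbb Q_{i,\omega}$, its error probability averages to $1/2$ over $\omega_i$. By Pinsker's and Jensen's inequalities, its true error probability, averaged over $i$ and $\omega$, is at least $1/4$. When it errs, the two squared deviations $(w_{t,c}-w_c^*)^2$ in pair $i$ sum to at least $2\kappa^2$.

Hence $\mathcal E\ge T\kappa^2/4$, and the average regret is at least
$$\frac{hT\kappa^2}8\ge\frac{T\Delta^2}{32h}=2^{-15}\min\big\{dT/(h\bar m),\ d\sqrt T,\ hT\big\}.\qquad∎$$

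## L Proof of Theorem 5

Here $\kappa=1/2$. Contexts, prices, and the seed are independent of $\omega$, and a report takes at most $T+1$ values. By the chain rule, the mutual information between $\omega$ and the history before any round $t\le t_0$ is at most $\ell$ times the expected number of reports received. This is at most $d/24\le\lfloor d/2\rfloor/8$, a bound that also covers odd $d$.

The coordinates of $\omega$ are independent, so the average information per coordinate is at most $1/8$. By Pinsker's inequality, the estimates in Appendix K have average error probability at least $1/4$. As there, each round $t\le t_0$ has average loss at least $h\kappa^2/8=1/128$. ∎

## M Proof of Theorem 6

Use one pair of contexts, the constant price $1/2$, and $\Delta=1/(32\sqrt{\bar m})$. Let $\tau$ be the first round in which the algorithm bids below $1/2$. Modify the algorithm so that, from round $\tau$ on, it bids $1$ and requests no reports. This does not change the law of $(\tau,x_\tau)$.

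The modified algorithm wins every auction. The proof of the second part of Lemma 8 does not involve the price law. The comparison in Appendix K therefore gives
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le16\Delta^2\bar m=1/64$$
for a law $\mathbb Q$ common to both values of $\omega$. By Pinsker's inequality, $\mathbb P_1$ and $\mathbb P_{-1}$ are within total variation distance $1/4$.

On either instance, bidding below $1/2$ on the better context is an underbid. Hence
$$\mathbb P_1[\tau\le T,\ x_\tau=(1,+)]\le\tfrac1{10},\qquad\mathbb P_1[\tau\le T,\ x_\tau=(1,-)]\le\tfrac1{10}+\tfrac14,$$
and so $\mathbb P_1[\tau>T]\ge1/2$. On this event, the original algorithm buys all $N\sim\mathrm{Bin}(T,1/2)$ impressions of the worse context. Its regret is at least
$$\Delta\,\mathbb E_1[N\mathbb 1_{\tau>T}]\ge\Delta\big(T/4-\mathbb E(T/2-N)_+\big)\ge\Delta\,(T-\sqrt T)/4\ge\Delta T/8.\qquad∎$$

## N Proof of Lemma 9

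In an unscaled hard instance, let
$$\beta_0=\mathbb E[P\,\mathbb 1_{P\le X^\top\theta_*}],\qquad U=\mathbb E[X^\top\theta_*\mathbb 1_{P\le X^\top\theta_*}].$$
Neither depends on $\omega$. The truthful bid wins with probability $1/2$, and $\mathbb E(1/2-P)_+=h/6$. Therefore $5/24\le\beta_0\le1/4$. Multiply prices by $c_0=1/(4\beta_0)\in[1,6/5]$, which places them in $[1/4,9/10]$.

On the scaled instance, the oracle that bids $c_0x_t^\top\theta_*$ spends $B=T/4$ in expectation, with expected excess at most $\sqrt T/4$. By (13),
$$\mathrm{ER}_{\mathrm{OPT}}\ge TU-\sqrt T-1.$$

Now take any budgeted algorithm. Run it on the unscaled instance with unlimited budget, dividing its bids by $c_0$, showing it scaled prices, and stopping after round $\tau^*$. Let $R_T$ be the resulting regret, measured against $T(U-\beta_0)$. Unscaled spending before $\tau^*$ is at most $B/c_0=T\beta_0$, and round $\tau^*$ changes the reward by at most one. The budgeted algorithm's expected reward is thus at most
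$$T(U-\beta_0)-R_T+T\beta_0+1=TU-R_T+1.$$
Hence $R_{B,T}\ge R_T-\sqrt T-2$. ∎

## O Proof of Corollary 1

*Upper bounds.* Bidding zero has regret at most $T$. For (a), use the better of Algorithm 1 and Algorithm 2 with $k=\lceil T/m\rceil$, and apply Theorems 1–3.

For (c), use Algorithm 2 when $k\le d$. When $k>d$, run Algorithm 1 and, whenever it requests a report, bid zero until the next calendar report. The simulated algorithm still faces independent draws from $\nu$. In expectation, the pauses push at most $O(kd\ell^2)$ of its rounds beyond the horizon, and each round is worth at most one. The regret is $\tilde O(d\sqrt T+dk)$.

*Lower bounds.* Let $B=\infty$. Part (a) follows from (3), and part (b) from Theorem 5 with $t_0=T$. For (c), take the larger of (3) with $m=T/k$ and Theorem 5 with $t_0=\min(T,\lceil dk/(24\ell)\rceil)$.

Since $\bar m\le T$, the bound obtained in each part is $\Omega(\min(T,\sqrt{dT}))$. It therefore absorbs the term $\sqrt T+2$ in Lemma 9 once $d$ and $T$ exceed an absolute constant. This proves the case $B=T/4$. ∎
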